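\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{THM}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Score-based Generative Modeling Minimizes the Wasserstein Distance Without a Lipschitz Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwon, Fan and Lee bounded the $2$-Wasserstein error of a score-based model by its score matching loss, with a constant that is exponential in the one-sided Lipschitz constant of the network. We prove an inequality that contains theirs and needs no continuity of the network. For the continuous-time DDPM sampler, it suffices that the network output is bounded by some $M$, which clipping enforces. If the excess noise-prediction loss is $\eps$ and the time horizon is long enough, the error is $O(\sqrt{\eps\,(M^2+\log(1/\eps))})$ for a class of data that includes all log-concave laws and all densities bounded above and below on a compact connected manifold. A lower bound for Gaussian data matches this in both $M$ and $\eps$, up to an absolute constant. For arbitrary data with four moments, the error is $O(\eps^{1/4}+M\eps^{1/2})$, and the exponent $1/4$ is optimal. The constants do not grow with the horizon, and there is no early stopping. The proof follows the learned dynamics until their likelihood ratio reaches a fixed level, and the exact dynamics afterwards.
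\end{abstract}

\section{Introduction}

A score-based model \cite{ho,songsde} adds noise to a data distribution $p_0$ and fits a network $s_\theta$ to the scores $\nabla\log p_t$ of the noisy laws. It then runs a reverse-time equation from a noise law $q_T$ to obtain a model distribution $q_0$. Training controls a weighted time integral of
\begin{equation}\label{eq:b}
b(t):=\E_{p_t}\big[\|s_\theta(x,t)-\nabla\log p_t(x)\|^2\big].
\end{equation}
With the appropriate weight, this integral bounds the Kullback--Leibler divergence \cite{songml}. Kwon, Fan and Lee \cite[Theorem 1]{kfl} showed that $b$ also bounds the Wasserstein distance:
\begin{equation}\label{eq:kfl}
W_2(p_0,q_0)\le\int_0^T g^2I\sqrt b\,dt+I(T)\,W_2(p_T,q_T),\qquad I(t):=\exp\int_0^t\big(L_f+g^2L_s\big)\,dr .
\end{equation}
Here $g$ is the diffusion coefficient, $L_f$ is the Lipschitz constant of the forward drift, and $L_s$ is the one-sided Lipschitz constant of $s_\theta$.

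This estimate has three limitations. First, training does not control $L_s$, and an accurate network need not have a moderate one: for data on a circle, the exact score has $I\equiv\infty$ (Remark~\ref{rem:circle}). Second, the growth of $I(T)$ competes with the decay of $W_2(p_T,q_T)$, and for this reason general convergence is left open in \cite[Remark 1]{kfl}. Third, DDPM is trained with the noise-prediction loss \cite{ho}, whose weight vanishes like $t$ at $t=0$. For this weight the constant in \cite[Corollary 4]{kfl} is infinite.

We therefore ask: \emph{does the training loss control $W_2$ at the square-root rate when the network has no regularity?} There is a reason to doubt it. The loss is an average under $p_t$, and the sampler can leave the region where $p_t$ lives. One can bound the probability of this event in total variation, but the resulting bound on $W_2$ is only the fourth root of the loss. Beyler and Bach \cite[Section 4]{bb} argue that spatial regularity of the network is really needed.

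For the stochastic sampler in continuous time, we find the following.
\begin{center}
\fbox{A bound on the size of the network output can replace the bound on its Lipschitz constant.}
\end{center}
Our contributions are as follows.
\begin{itemize}
\item (Theorem~\ref{thm:main} \& Corollary~\ref{cor:poi}) For general forward processes, we extend \eqref{eq:kfl} to scores that are one-sided Lipschitz only up to an additive defect. The defect enters the bound linearly. When it is zero, we recover \eqref{eq:kfl} with the same constants.
\item (Theorem~\ref{thm:ddpm} \& Corollary~\ref{cor:clip}) For DDPM with a bounded or clipped Borel network, we bound $W_2$ by the noise-prediction loss, uniformly in $T$. The exponent is $1/4$ for all data with four moments, which gives a general convergence result. It is $1/2$, with one logarithm, under an averaged Poincar\'e inequality for the posterior.
\item (Proposition~\ref{prop:P}) We verify this inequality for log-concave laws and for laws on manifolds. In the second case its constant does not involve the ambient dimension.
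\item (Theorem~\ref{thm:low} \& Proposition~\ref{prop:lin}) We prove that both exponents, the logarithm, and the dependence on the output bound are optimal.
\end{itemize}

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm on $\R^d$, $\BB(x,r)$ is a closed ball, and $\mathbf e_1$ is the first basis vector. We write $\gamma=\mathcal N(0,\Id)$ and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $W_2(\mu,\nu)^2=\inf_{\pi\in\Pi(\mu,\nu)}\E_\pi\|x-y\|^2$. Test functions $\varphi$ belong to $C_c^\infty(\R^d)$. The Poincar\'e constant $C_P\in[0,\infty]$ is the least $C$ such that $\Var_{p_0}(\varphi)\le C\,\E_{p_0}\|\nabla\varphi\|^2$ for all $\varphi$.

\section{Preliminaries and related works}

\subsection{The forward process}
The forward process solves $dX_t=f(X_t,t)\,dt+g(t)\,dw_t$ on $[0,T]$ with $X_0\sim p_0$, and $p_t$ is the law of $X_t$. The measure $p_0$ may be singular. By the \emph{DDPM case} we mean $f=-x/2$ and $g=1$, so that
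\[
X_t=\alpha_tX_0+\sigma_t\xi,\qquad \alpha_t=e^{-t/2},\qquad \sigma_t^2=1-e^{-t},
\]
where, for each $t$, $\xi\sim\gamma$ is independent of $X_0$. A noise schedule $\beta(t)$ reduces to this case by the time change $t\mapsto\int_0^t\beta$.

\subsection{The reverse process}
We use $u=T-t$ for reverse time and set $\bar X_u=X_{T-u}$ and $\bar g(u)=g(T-u)$. The exact reverse process and the sampler solve
\begin{align}
d\bar X_u&=(-f+g^2\nabla\log p)(\bar X_u,T-u)\,du+\bar g(u)\,d\bar w_u,&\bar X_0&\sim p_T,\label{eq:rev}\\
dY_u&=(-f+g^2s_\theta)(Y_u,T-u)\,du+\bar g(u)\,d\tilde w_u,&Y_0&\sim q_T,\label{eq:samp}
\end{align}
where $\bar w$ and $\tilde w$ are Brownian motions. The model distribution $q_0$ is the law of $Y_T$.

\subsection{The objective function}
For a weight $\lambda>0$, let
\[
J_{SM}(\theta;\lambda):=\frac12\int_0^T\lambda(t)\,b(t)\,dt .
\]
This is the denoising score matching loss minus its value at the exact score \cite{vincent}. The choice $\lambda=g^2$ is the likelihood weighting. In the DDPM case, the choice $\lambda=\sigma^2$ gives the noise-prediction loss. Since $\sigma_t\le1$, a bound in terms of $J_{SM}(\theta;\sigma^2)$ is the stronger statement.

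\subsection{Related works}\label{sec:rel}

\paragraph{Wasserstein bounds by coupling}
A synchronous coupling can propagate errors through the learned drift or through the exact one. The first choice keeps the training error $b$ and needs Lipschitz or one-sided Lipschitz control of the network. It is made in \cite{kfl,sal,bb} and in the recent intrinsic-dimension analysis \cite{intr}. The second choice uses regularity of the true score, and measures the score error along the sampler \cite{gnz,gso}, which training does not control. This dichotomy is discussed in \cite{bb,intr}. Dupuis et al.\ \cite{dupuis} obtain time-decaying weights, in $W_1$ for one-sided Lipschitz dissipative networks and in $W_2$ for log-Sobolev data. Their weights are largest at small noise. Theorem~\ref{thm:ddpm} uses the training error, with a weight that vanishes at small noise, and no Lipschitz constant of either score.

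\paragraph{Bounds by change of measure}
Girsanov's theorem gives total variation bounds without regularity of the network, and truncating the samples turns them into $W_2$ bounds \cite{chen,cll}. Oko et al.\ \cite{oko} and Azangulov et al.\ \cite{adr} obtain $W_1$ bounds that discount small noise levels, for networks of controlled size. In \cite{adr}, $W_1$ is at most the square root of the noise-prediction loss, up to logarithms. On a bounded set, these routes reach $W_2$ through $W_2^2\le\mathrm{diam}^2\,\TV$ or $W_2^2\le\mathrm{diam}\,W_1$, so they give the exponent $1/4$. Our main gain over them is the exponent $1/2$. Our own $1/4$ bound borrows the dyadic decomposition of \cite{oko}. Clipping is also used in \cite{pmm,zhou}.

\paragraph{Sources of the method}
Giapitzakis et al.\ \cite{gmrr} bound the error in a single bounded statistic by a sensitivity integral plus the full unweighted loss, and deduce total variation bounds for Poincar\'e data. The integral in \eqref{eq:S} below is theirs, with a time-dependent error. We use Peyre's comparison \cite{peyre} of $W_2$ with a negative Sobolev norm. An auxiliary sampler that returns to the true score on a bad set appears in \cite{llt}, and stopped Girsanov densities are used for localization in \cite{chen}. To our knowledge, the new step is to stop at a \emph{fixed} level of the likelihood ratio. This splits the error into a part with bounded density, to which Peyre's inequality applies, and a remainder whose cost depends on the noise level at which it arises.

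\section{Approximation in the Wasserstein space}

This section states the upper bounds. Section~\ref{sec:idea} explains the argument, and Appendices~\ref{app:A}--\ref{app:C} contain the proofs.

\subsection{Assumptions}

\noindent\textbf{(A1)} The laws $p_0$ and $q_T$ have finite second moments. The functions $f$ and $g$ are continuous, $g>0$, and $f(\cdot,t)$ is $L_f(t)$-Lipschitz with $L_f$ bounded and measurable.

\smallskip\noindent\textbf{(A2)} For $t>0$, $p_t$ has a positive $C^1$ density. Equation \eqref{eq:rev} holds on $[0,T)$, with $\bar w$ a Brownian motion for the usual augmentation $(\mathcal F_u)$ of the filtration of $\bar X$.

\smallskip\noindent\textbf{(A3)} There are integrable functions $L_s$ and $B\ge0$ on $(0,T]$ such that, for all $x,y,t$,
\begin{equation}\label{eq:coarse}
(s_\theta(x,t)-s_\theta(y,t))\cdot(x-y)\le L_s(t)\|x-y\|^2+B(t)\|x-y\| .
\end{equation}

\noindent\textbf{(A4)} The field $s_\theta$ is Borel. For each $n$, $\sup_{\|x\|\le n}\|s_\theta(x,t)\|$ is dominated by an integrable function of $t$ that is locally bounded on $(0,T]$. The function $b$ is locally integrable on $(0,T]$.

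\smallskip
Assumption (A2) is the usual time reversal formula \cite{hp}. In the DDPM case it holds for every $p_0$ with a finite second moment. The one-sided Lipschitz condition of \cite{kfl} is \eqref{eq:coarse} with $B=0$. Condition \eqref{eq:coarse} also allows one to add any Borel field of norm at most $B(t)/2$. Distance-dependent conditions of this kind are familiar from reflection couplings \cite{eberle}. Under (A1)--(A4) the sampler is well defined (Lemma~\ref{lem:path}).

\subsection{The main results}

Let $I$ be as in \eqref{eq:kfl}, with $L_s$ taken from \eqref{eq:coarse}. The defect $B$ and the initial mismatch enter through
\[
R(t):=\int_0^tg^2IB\,dr,\qquad
\Delta:=\inf_{\pi\in\Pi(p_T,q_T)}\E_\pi\Big[\big(I(T)\|x-y\|+R(T)\one_{x\ne y}\big)^2\Big]^{1/2}.
\]
The data enter through the mean posterior variance $V_\varphi(t):=\E[\Var(\varphi(X_0)\mid X_t)]$. By the Markov property it is nondecreasing in $t$, so its derivative $V'_\varphi$ exists almost everywhere. For $0\le\delta<T$, define
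\begin{equation}\label{eq:S}
S_\delta(b):=\sup\Big\{\int_\delta^Tg\sqrt{b\,V_\varphi'}\,dt\ :\ \E_{p_0}\|\nabla\varphi\|^2\le1\Big\}.
\end{equation}
For $\rho>1$, let $\omega(\rho)$ be the supremum of $W_2(p_0,\mu)$ over probability measures $\mu\le\rho\,p_0$, and put $c_\rho:=\rho/(2(\rho-1-\log\rho))$. Note that $c_2<4$.

\begin{THM}\label{thm:main}
Assume (A1)--(A4). For every $\rho>1$,
\begin{equation}\label{eq:main}
W_2(p_0,q_0)\le\sqrt\rho\int_0^Tg^2I\sqrt b\,dt+\Big(c_\rho\int_0^Tg^2R^2b\,dt\Big)^{1/2}+\min\{2\rho\,S_0(b),\,\omega(\rho)\}+\Delta .
\end{equation}
Moreover, $\omega(\rho)\to0$ as $\rho\downarrow1$.
\end{THM}

\begin{rem}
If $B=0$, then $R=0$ and $\Delta=I(T)W_2(p_T,q_T)$. Letting $\rho\downarrow1$ then gives exactly \eqref{eq:kfl}. In general one may choose any pair $(L_s,B)$ that satisfies \eqref{eq:coarse}. A steep but bounded part of the network can thus be charged to $B$, and it then leaves the exponential factor.
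\end{rem}

For the likelihood weighting we obtain the following.

\begin{cor}\label{cor:poi}
If in addition $C_P<\infty$, then
\[
W_2(p_0,q_0)\le\bigg(2\Big(\int_0^Tg^2I^2dt\Big)^{1/2}+3R(T)+6\sqrt{C_P}\bigg)\sqrt{J_{SM}(\theta;g^2)}+\Delta .
\]
\end{cor}

\subsection{The noise-prediction loss}\label{sec:ddpm}

We now take the DDPM case with $q_T=\gamma$. Every score model can be written in the velocity parametrization of \cite{sh}:
\begin{equation}\label{eq:v}
s_\theta(x,t)=-x-\frac{\alpha_t}{\sigma_t}\,v_\theta(x,t).
\end{equation}
The exact score corresponds to $v_*(x,t)=\E[\alpha_t\xi-\sigma_tX_0\mid X_t=x]$, and
\[
J_{SM}(\theta;\sigma^2)=\frac12\int_0^T\alpha_t^2\,\E_{p_t}\|v_\theta-v_*\|^2\,dt .
\]
Let $m^2:=\sup_{t>0}\E_{p_t}\|v_*\|^2$. Jensen's inequality gives $m^2\le\max\{d,\E\|X_0\|^2\}$. The faster rate uses the following condition on the data.

\smallskip\noindent\textbf{(P)} There is $K\ge1$ such that $V_\varphi(t)\le K\sigma_t^2\,\E_{p_0}\|\nabla\varphi\|^2$ for all $t>0$ and all $\varphi$.

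\smallskip
This is a Poincar\'e inequality for the posterior, required only on average over $X_t$.

\begin{THM}\label{thm:ddpm}
Let $p_0$ have a finite second moment. Let $v_\theta$ be Borel with $\|v_\theta\|\le M$ everywhere, where $M\ge m$. Suppose that $0<\eps\le1/e$ and
\begin{equation}\label{eq:eps}
J_{SM}(\theta;\sigma^2)+\tfrac12m^2e^{-T}\le\eps .
\end{equation}
\begin{enumerate}
\item[(a)] If $p_0$ satisfies (P), then
\begin{equation}\label{eq:fast}
W_2(p_0,q_0)\le\Big(18M+10\sqrt{K\log(1/\eps)}\Big)\sqrt\eps .
\end{equation}
\item[(b)] If $m_4:=(\E\|X_0\|^4)^{1/4}+\sqrt{d+1}$ is finite, then
\[
W_2(p_0,q_0)\le14\,m_4\,\eps^{1/4}+18M\sqrt\eps .
\]
\end{enumerate}
\end{THM}

The bound on $v_\theta$ can be imposed after training. To \emph{clip at level $M$} is to replace $v_\theta$ in \eqref{eq:v} by its Euclidean projection onto $\BB(0,M)$.

\begin{cor}\label{cor:clip}
Let $s_\theta$ be any Borel field satisfying \eqref{eq:eps} with $0<\eps\le1/12$. Let $q_0$ be generated after clipping at level $M$.
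\begin{enumerate}
\item[(a)] If $p_0$ is supported in $\BB(0,r)$ and satisfies (P), then $M=r+\sqrt d+\sqrt{2\log(1/\eps)}$ gives
\[
W_2(p_0,q_0)\le36\Big(r+\sqrt d+2\sqrt{K\log(1/\eps)}\Big)\sqrt\eps .
\]
\item[(b)] If $p_0$ has a finite fourth moment, then $M=m+\eps^{-1/4}$ gives $W_2(p_0,q_0)\to0$ as $\eps\to0$, uniformly over all such $s_\theta$ and $T$.
\end{enumerate}
\end{cor}

\begin{rem}
Part (b) settles the convergence question of \cite[Remark 1]{kfl} for the clipped DDPM sampler. It is enough that the loss tends to zero and $T\to\infty$, at any relative speed.
\end{rem}

\subsection{Data satisfying (P)}

\begin{prop}\label{prop:P}
Condition (P) holds in each of the following cases.
\begin{enumerate}
\item[(a)] The law $p_0$ is log-concave. Then one may take $K=1+C_P$.
\item[(b)] We have $0<c\le dp_0/d\mu\le c'$, where the law $\mu$ satisfies (P) with constant $K_\mu$. Then one may take $K=K_\mu c'/c$.
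\item[(c)] The law $p_0$ has compact support $\mathcal M$, and there is $A\ge1$ such that, for all $x\in\mathcal M$, $r>0$ and $\varphi$,
\begin{equation}\label{eq:PI}
p_0(\BB(x,2r))\le A\,p_0(\BB(x,r)),\qquad
\inf_{c\in\R}\int_{\BB(x,r)}(\varphi-c)^2dp_0\le Ar^2\int_{\BB(x,Ar)}\|\nabla\varphi\|^2dp_0 .
\end{equation}
Then one may take $K=C(A)(1+\mathrm{diam}(\mathcal M)^2)$, where $C(A)$ depends only on $A$.
\end{enumerate}
\end{prop}

The doubling and local Poincar\'e conditions \eqref{eq:PI} are standard \cite{sc}. They hold for a density bounded above and below on a compact connected smooth submanifold, or on a bounded connected Lipschitz domain. For small $r$ one uses bi-Lipschitz charts, and for the remaining $r$ the global Poincar\'e inequality.

\begin{rem}\label{rem:circle}
Let $p_0$ be uniform on the unit circle in $\R^2$. The posterior at $x=0$ has covariance $\Id/2$, so $\nabla^2\log p_t(0)=(\alpha_t^2/(2\sigma_t^4)-\sigma_t^{-2})\Id$. This is not integrable at $t=0$, so the factor $I$ in \eqref{eq:kfl} is infinite for the exact score. Corollary~\ref{cor:clip}(a) gives $W_2=O(\sqrt{\eps\log(1/\eps)})$ for every clipped network.
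\end{rem}

\section{Examples and lower bounds}\label{sec:low}

We test the upper bounds on explicit models in the DDPM case. The proofs are in Appendix~\ref{app:D}.

\subsection{Tightness of the rates}

For $p_0=\gamma$ we have $m=0$. The posterior is $\mathcal N(\alpha_tx,\sigma_t^2\Id)$, so (P) holds with $K=1$. In this case we determine the worst possible error up to an absolute constant.

\begin{THM}\label{thm:low}
Let $q_T=\gamma$.
\begin{enumerate}
\item[(a)] Let $p_0=\gamma$ in any dimension, $M\ge1$, $0<\eps\le1/e$ and $T\ge2\log(2M)$. Let $W^*$ be the supremum of $W_2(p_0,q_0)$ over all Borel $v_\theta$ with $\|v_\theta\|\le M$ and $J_{SM}(\theta;\sigma^2)\le\eps$. Then
\[
\frac1{18}\le\frac{W^*}{\big(M+\sqrt{\log(1/\eps)}\big)\sqrt\eps}\le18 .
\]
\item[(b)] Let $p_0$ be uniform on $\{-1,1\}\subset\R$. For all sufficiently small $\eps$ and all $T\ge2\log(9/\eps)$, there is $v_\theta$ satisfying \eqref{eq:eps} and $|v_\theta|\le2+2\sqrt{\log(9/\eps)}$ for which $W_2(p_0,q_0)\ge\eps^{1/4}$.
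\end{enumerate}
\end{THM}

Letting $M$ and $T$ grow in part (a) shows that a bound uniform in $T$ needs some restriction on the network, even for Gaussian data. Part (b) shows that \eqref{eq:fast} needs some restriction on the data.

\subsection{Tightness of the data term}

For every data distribution, the functional $S_0$ in Theorem~\ref{thm:main} is attained to first order by perturbations of the exact score.

\begin{prop}\label{prop:lin}
Let $p_0$ have a finite second moment, and let $q_T=p_T$. Let $b_0\ge0$ be integrable on $(0,T)$, and let $\Sigma<S_0(b_0)$. There is a bounded Borel field $\psi$ with $\E_{p_t}\|\psi(\cdot,t)\|^2\le b_0(t)$ such that the models $s_\theta=\nabla\log p+\eta\psi$ satisfy
\[
\liminf_{\eta\downarrow0}\ \eta^{-1}W_2(p_0,q_0)\ge\Sigma .
\]
Consequently, if $W_2(p_0,q_0)^2\le C\,J_{SM}(\theta;1)$ for all $T$ and all bounded perturbations of the exact score, then $C_P\le C/2$.
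\end{prop}

\section{The main idea of the proofs}\label{sec:idea}

We place an intermediate law between $p_0$ and $q_0$. Let $\PP$ be the law of the exact process \eqref{eq:rev}. Fix $\rho>1$ and $\delta\in(0,T)$. The score error along the exact path and its likelihood ratio are
\[
e_u:=(s_\theta-\nabla\log p)(\bar X_u,T-u),\qquad
Z_u:=\exp\Big(\int_0^u\bar g\,e\cdot d\bar w-\frac12\int_0^u\bar g^2\|e\|^2du'\Big),\qquad u<T .
\]
Note that $\E\|e_{T-t}\|^2=b(t)$. Define
\begin{equation}\label{eq:tau}
\tau:=\inf\{u:Z_u=\rho\}\wedge(T-\delta),\qquad \tilde\PP:=Z_\tau\,\PP,
\end{equation}
and let $\tilde p_0$ be the law of $X_0=\bar X_T$ under $\tilde\PP$. The stopped process $Z_{u\wedge\tau}$ is a bounded positive martingale, so $\tilde\PP$ is a probability measure equivalent to $\PP$. Under $\tilde\PP$, the path uses the learned score until time $\tau$ and the exact score afterwards.

This construction has three useful properties. First, $\tilde\PP\le\rho\,\PP$, so the training error controls the score error along the new process. Second, the new process agrees with the sampler until time $\tau$. The probability that they separate above noise level $t$ is at most $c_\rho\int_t^Tg^2b$, which is linear in the loss. Pinsker's inequality would give a square root here, and hence a fourth root in $W_2$. Third, $Z_\tau-1$ is a square-integrable stochastic integral, so the It\^o isometry bounds $\tilde p_0-p_0$ in a negative Sobolev norm. These properties give the following estimates.

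\begin{prop}\label{prop:key}
Under (A1)--(A4), we have $\tilde p_0\le\rho\,p_0$ and
\begin{align}
W_2(\tilde p_0,q_0)&\le\sqrt\rho\int_0^Tg^2I\sqrt b\,dt+\Big(R(\delta)^2+c_\rho\int_\delta^Tg^2R^2b\,dt\Big)^{1/2}+\Delta,\label{eq:k1}\\
W_2(p_0,\tilde p_0)&\le2\rho\,S_\delta(b).\label{eq:k2}
\end{align}
\end{prop}

For a bounded DDPM network, $R(t)=4M\sigma_t$. The weight $R^2$ in \eqref{eq:k1} is then a multiple of the weight in the noise-prediction loss.

\section{Discussions}

\paragraph{Discrete and deterministic samplers}
As in \cite{kfl}, all our results concern the reverse SDE in continuous time. Discretization raises separate stability questions \cite{zhou}. The change of measure needs noise, so the argument does not apply to the probability flow ODE.

\paragraph{The constants}
The clipping level in Corollary~\ref{cor:clip}(a) is at least $\sqrt d$. Theorem~\ref{thm:low}(a) shows that the factor $M$ cannot be improved under a norm constraint. A constraint adapted to a data manifold might replace $d$ by the intrinsic dimension. We do not claim that the dependence on $K$ in \eqref{eq:fast} is optimal, or that (P) is necessary for that rate.

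\section{Conclusion}
The inequality of Kwon, Fan and Lee extends to discontinuous score models, at a cost linear in the size of their irregular part. For clipped DDPM networks, the noise-prediction loss controls $W_2$ uniformly in the time horizon. The optimal exponent is $1/4$ for general data. Under (P) it is $1/2$, with a logarithmic factor that cannot be removed.

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:poi}}\label{app:A}

Write $a(y,u):=(-f+g^2s_\theta)(y,T-u)$ for the drift of the sampler. We use the following inequality \cite[Theorem 6.15]{villani}: for probability measures $\mu,\nu$ and any point $x_0$,
\begin{equation}\label{eq:wtv}
W_2(\mu,\nu)^2\le2\int\|x-x_0\|^2\,d|\mu-\nu|(x).
\end{equation}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Since $Z_\tau\le\rho$, we have $\tilde p_0\le\rho\,p_0$.

\emph{Step 1: the initial law.} Let $q_0'$ be the output law of \eqref{eq:samp} started from $p_T$. Run two copies of \eqref{eq:samp} with the same Brownian motion, from a pair $(x,y)\sim\pi\in\Pi(p_T,q_T)$. On $\{x=y\}$ they coincide by pathwise uniqueness. Otherwise Lemma~\ref{lem:path} bounds their final distance by $I(T)\|x-y\|+R(T)$. Hence $W_2(q_0',q_0)\le\Delta$.

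\emph{Step 2: the coupling.} By Girsanov's theorem, $\tilde w_u:=\bar w_u-\int_0^{u\wedge\tau}\bar g\,e\,du'$ is an $(\mathcal F_u)$-Brownian motion under $\tilde\PP$, and
\[
d\bar X_u=\big(a(\bar X_u,u)-\bar g^2e_u\one_{u>\tau}\big)\,du+\bar g\,d\tilde w_u .
\]
Since $Z_0=1$, the law of $\bar X_0$ under $\tilde\PP$ is still $p_T$. Let $Y$ be the strong solution of \eqref{eq:samp} driven by this $\tilde w$, with $Y_0=\bar X_0$. Under $\tilde\PP$, the pair $(X_0,Y_T)$ is a coupling of $\tilde p_0$ and $q_0'$. Pathwise uniqueness gives $Y=\bar X$ on $[0,\tau]$. Lemma~\ref{lem:path}, applied on $[\tau,T]$, gives
\[
\|Y_T-X_0\|\le R(T-\tau)+\int_0^Tg^2I\,\|e_{T-t}\|\,dt .
\]
We have $\tilde\E\|e_{T-t}\|^2\le\rho\,b(t)$, so Minkowski's inequality yields
\begin{equation}\label{eq:s2}
W_2(\tilde p_0,q_0')\le\big(\tilde\E\,R(T-\tau)^2\big)^{1/2}+\sqrt\rho\int_0^Tg^2I\sqrt b\,dt .
\end{equation}

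\emph{Step 3: the time of separation.} Let $F(z):=z-1-\log z\ge0$, and fix $t\in(\delta,T)$. The stopped process $Z$ has mean one. By (A4), the stochastic integral in $\log Z$ is a square-integrable martingale on $[0,T-\delta]$. Therefore
\[
\E\,F(Z_{\tau\wedge(T-t)})=\frac12\,\E\int_0^{\tau\wedge(T-t)}\bar g^2\|e\|^2du\le\frac12\int_t^Tg^2b\,dr .
\]
On $\{\tau<T-t\}$ we have $Z_\tau=\rho$. Markov's inequality gives
\[
\tilde\PP(T-\tau>t)=\rho\,\PP(\tau<T-t)\le\frac{\rho}{2F(\rho)}\int_t^Tg^2b\,dr=c_\rho\int_t^Tg^2b\,dr .
\]
The function $R$ is nonnegative, nondecreasing and absolutely continuous, and $T-\tau\ge\delta$. By Fubini's theorem,
\[
\tilde\E\,R(T-\tau)^2=R(\delta)^2+\int_\delta^T(R^2)'(t)\,\tilde\PP(T-\tau>t)\,dt\le R(\delta)^2+c_\rho\int_\delta^Tg^2R^2b\,dt .
\]
Together with \eqref{eq:s2} and Step 1, this proves \eqref{eq:k1}.

\emph{Step 4: the part with bounded density.} Fix $\varphi$ and take $\zeta$ from Lemma~\ref{lem:proj}. Since $Z_\tau-1=\int_0^\tau Z\bar g\,e\cdot d\bar w$,
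\[
\Big|\int\varphi\,d(\tilde p_0-p_0)\Big|=\big|\E[(Z_\tau-1)\varphi(X_0)]\big|=\Big|\E\int_0^\tau Z_u\,\bar g\,e_u\cdot\zeta_u\,du\Big|\le\rho\int_\delta^Tg\sqrt{b\,V_\varphi'}\,dt .
\]
We may assume $S_\delta(b)<\infty$. By homogeneity in $\varphi$, the last expression is at most $\rho\,S_\delta(b)\,\|\nabla\varphi\|_{L^2(p_0)}$. Lemma~\ref{lem:peyre} now gives \eqref{eq:k2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:key}, $W_2(p_0,\tilde p_0)\le\min\{2\rho S_0(b),\omega(\rho)\}$. Add \eqref{eq:k1} and let $\delta\downarrow0$. Since $R(\delta)\to0$, we obtain \eqref{eq:main}.

For the last claim, let $\mu=h\,p_0$ with $0\le h\le\rho\le2$. Then $|h-1|\le1$ and $\int|h-1|\,dp_0\le2(\rho-1)$. For every $n$, \eqref{eq:wtv} gives
\[
\omega(\rho)^2\le4n^2(\rho-1)+2\int_{\|x\|>n}\|x\|^2dp_0 .
\]
Let $\rho\downarrow1$, and then $n\to\infty$.
\end{proof}

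\begin{proof}[Proof of Corollary~\ref{cor:poi}]
Take $\rho=2$ and write $J=J_{SM}(\theta;g^2)$, so that $\int_0^Tg^2b=2J$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:main} is at most $2(\int_0^T g^2I^2)^{1/2}\sqrt J$. The second is at most $R(T)\sqrt{8J}$. For $\varphi$ as in \eqref{eq:S}, we have $\int_0^TV'_\varphi\le\Var_{p_0}(\varphi)\le C_P$. Hence the third term is at most $4\sqrt{2C_PJ}$.
\end{proof}

\subsection{Technical lemmas}

\begin{lem}\label{lem:path}
Equation \eqref{eq:samp} has a strong solution that is continuous on $[0,T]$, and pathwise uniqueness holds up to any stopping time. Moreover, let $x,y$ be continuous paths on $[T-t_0,T]$. Suppose that $y-x$ is locally absolutely continuous on $[T-t_0,T)$, with derivative $a(y_u,u)-a(x_u,u)+\bar g^2k_u$. Then
\[
\|y_T-x_T\|\le I(t_0)\|y_{T-t_0}-x_{T-t_0}\|+R(t_0)+\int_0^{t_0}g^2I\,\|k_{T-t}\|\,dt .
\]
\end{lem}

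\begin{proof}
We prove the estimate first. By (A1) and (A3), for almost every $u$,
\[
\frac d{du}\|y_u-x_u\|\le(L_f+g^2L_s)\|y_u-x_u\|+g^2(B+\|k_u\|),
\]
with coefficients evaluated at $T-u$. This also holds on the set where $y_u=x_u$, because the left side vanishes almost everywhere there. Thus the derivative of $I(T-u)\|y_u-x_u\|$ is at most $g^2I(B+\|k_u\|)$. Integrate and use $I(0)=1$.

Veretennikov's theorem \cite{ver} gives strong existence and pathwise uniqueness for an equation with bounded Borel drift and identity diffusion matrix. A deterministic time change and localization extend this to \eqref{eq:samp} on $[0,T)$, up to explosion and up to any stopping time. Now compare $Y$ with $x_u=\int_0^u\bar g\,d\tilde w$, for which $\bar g^2k_u=a(x_u,u)$. By (A4), this is almost surely integrable on $[0,T]$. The differential inequality shows that $Y$ stays bounded, so there is no explosion. By (A4) again, the drift of $Y$ is integrable, and $Y$ has a limit at $T$.
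\end{proof}

\begin{lem}\label{lem:proj}
For every $\varphi$ there is a predictable process $\zeta$ such that $\E\|\zeta_{T-t}\|^2\le V_\varphi'(t)$ for almost every $t$, and
\[
\E\Big[\varphi(X_0)\int_0^TH\cdot d\bar w\Big]=\E\int_0^TH\cdot\zeta\,du
\]
for all predictable $H$ with $\E\int_0^T\|H\|^2du<\infty$.
\end{lem}

\begin{proof}
These stochastic integrals form a closed subspace of $L^2(\PP)$. Let $\int_0^T\zeta\cdot d\bar w$ be the projection of $\varphi(X_0)$ onto it. The identity is then the It\^o isometry.

Put $N_u=\E[\varphi(X_0)\mid\mathcal F_u]$. By the Markov property, $\E(\varphi(X_0)-N_{T-t})^2=V_\varphi(t)$ at every continuity point $t$ of $V_\varphi$. Take two such points $t_1<t_2$, and let $G=\int_{T-t_2}^{T-t_1}\zeta\cdot d\bar w$. Then
\[
\E G^2=\E[G\varphi(X_0)]=\E[G(N_{T-t_1}-N_{T-t_2})]\le(\E G^2)^{1/2}\big(V_\varphi(t_2)-V_\varphi(t_1)\big)^{1/2}.
\]
Hence $\int_{t_1}^{t_2}\E\|\zeta_{T-t}\|^2dt\le V_\varphi(t_2)-V_\varphi(t_1)$. Lebesgue's differentiation theorem completes the proof.
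\end{proof}

The next lemma is due to Peyre \cite{peyre}. We include a proof because our measures may be singular.

\begin{lem}\label{lem:peyre}
Let $\mu,\nu$ be probability measures with finite second moments. If $|\int\varphi\,d(\nu-\mu)|\le C\|\nabla\varphi\|_{L^2(\mu)}$ for all $\varphi$, then $W_2(\mu,\nu)\le2C$.
\end{lem}

\begin{proof}
The Riesz theorem gives a vector field $j$ with $\|j\|_{L^2(\mu)}\le C$ and $\int\varphi\,d(\nu-\mu)=\int\nabla\varphi\cdot j\,d\mu$. The curve $\mu_r=(1-r)\mu+r\nu$ solves the continuity equation with velocity $j_r=j\,d\mu/d\mu_r$. Since $d\mu/d\mu_r\le(1-r)^{-1}$, we have $\|j_r\|_{L^2(\mu_r)}\le C(1-r)^{-1/2}$. By \cite[Theorem 8.3.1]{ags}, the $W_2$-length of a narrowly continuous solution of the continuity equation is at most $\int_0^1\|j_r\|_{L^2(\mu_r)}dr$. This integral is at most $2C$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:ddpm} and Corollary~\ref{cor:clip}}\label{app:B}

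We write $\ell=\log(1/\eps)\ge1$. The identity $(\sigma_t^2)'=\alpha_t^2$ gives
\begin{equation}\label{eq:ints}
\int_0^t\frac{\alpha_r^2}{\sigma_r}\,dr=2\sigma_t,\qquad\int_t^\infty\frac{\alpha_r^2}{\sigma_r^2}\,dr=\log\frac1{\sigma_t^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ddpm}]
\emph{Step 1: extending the horizon.} Take a large $T'>T$ and set $v_\theta=0$ for $t\in(T,T']$. At these noise levels the sampler is $dY=-\frac12Y\,du+d\tilde w$, which preserves $\gamma$. So the extended model, started from $\gamma$, has the same output $q_0$. By \eqref{eq:eps} and $M\ge m$, it satisfies
\begin{equation}\label{eq:budget}
\int_0^{T'}\sigma_t^2\,b\,dt\le2\eps,\qquad \sqrt{b(t)}\le2M\frac{\alpha_t}{\sigma_t}.
\end{equation}
Assumptions (A1)--(A4) hold with $L_f=\frac12$, $L_s=-1$ and $B=2M\alpha_t/\sigma_t$. Thus $I(t)=\alpha_t$ and $R(t)=4M\sigma_t$. A maximal coupling of $p_{T'}$ and $\gamma$ gives
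\[
\Delta\le\alpha_{T'}\big((\E\|X_{T'}\|^2)^{1/2}+\sqrt d\big)+4M\sqrt{\TV(p_{T'},\gamma)},
\]
which tends to zero as $T'\to\infty$.

\emph{Step 2: the distance from $\tilde p_0$ to $q_0$.} Apply Proposition~\ref{prop:key} with horizon $T'$, with $\rho=2$, and with $\delta$ defined by $\sigma_\delta^2=\eps$. On $(0,\delta)$ use the pointwise bound in \eqref{eq:budget}, and on $(\delta,T')$ use the Cauchy--Schwarz inequality. By \eqref{eq:ints},
\[
\int_0^{T'}I\sqrt b\,dt\le4M\sqrt\eps+\sqrt{2\eps\ell}.
\]
Also $R(\delta)^2+c_2\int_\delta^{T'}R^2b\,dt\le16M^2\eps+128M^2\eps=(12M)^2\eps$. Since $4\sqrt2+12<18$,
\begin{equation}\label{eq:common}
W_2(\tilde p_0,q_0)\le\big(18M+2\sqrt\ell\big)\sqrt\eps+\Delta .
\end{equation}

\emph{Step 3: proof of (a).} Let $\E_{p_0}\|\nabla\varphi\|^2\le1$. We have $V_\varphi'\,dt\le dV_\varphi$ as measures. Integration by parts, (P) and \eqref{eq:ints} give
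\[
\int_\delta^{T'}\frac{V'_\varphi}{\sigma_t^2}\,dt\le\frac{V_\varphi(T')}{\sigma_{T'}^2}+\int_\delta^{T'}V_\varphi\,\frac{\alpha_t^2}{\sigma_t^4}\,dt\le K(1+\ell)\le2K\ell .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:budget}, $S_\delta(b)\le2\sqrt{K\ell\eps}$. Hence \eqref{eq:k2} gives $W_2(p_0,\tilde p_0)\le8\sqrt{K\ell\eps}$. Add \eqref{eq:common}, use $K\ge1$, and let $T'\to\infty$.

\emph{Step 4: proof of (b).} Let $t_0=T'$, and define $t_k$ for $k\ge1$ by $\sigma_{t_k}=2^{-k}$. We may assume $T'>t_1$. Put $Z^{(k)}=Z_{\tau\wedge(T'-t_k)}$, and let $\mu_k$ be the law of $X_0$ under $Z^{(k)}\PP$. Then $\mu_0=p_0$, and $\mu_k=\tilde p_0$ as soon as $t_k\le\delta$.

By the martingale property, $X_{t_k}$ has the same law under $Z^{(k)}\PP$ and $Z^{(k+1)}\PP$. Condition both measures on $X_{t_k}=y$, apply \eqref{eq:wtv} with $x_0=\alpha_{t_k}y$, and integrate over $y$. This gives
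\begin{equation}\label{eq:dy}
W_2(\mu_k,\mu_{k+1})^2\le2\,\E\Big[\big|Z^{(k+1)}-Z^{(k)}\big|\,\|X_0-\alpha_{t_k}X_{t_k}\|^2\Big].
\end{equation}
The It\^o isometry, the bound $Z_{u\wedge\tau}\le2$, and \eqref{eq:budget} give
\[
\E\big(Z^{(k+1)}-Z^{(k)}\big)^2\le4\int_{t_{k+1}}^{t_k}b\,dt\le4^{k+2}\cdot2\eps .
\]
Moreover, $X_0-\alpha_tX_t=\sigma_t(\sigma_tX_0-\alpha_t\xi)$ and $\E\|\xi\|^4\le(d+1)^2$. So the $L^4$ norm of $X_0-\alpha_{t_k}X_{t_k}$ is at most $2^{-k}m_4$. By the Cauchy--Schwarz inequality, the right side of \eqref{eq:dy} is at most $8\cdot2^{-k}m_4^2\sqrt{2\eps}$. Summing the distances,
\[
W_2(p_0,\tilde p_0)\le\frac{(8\sqrt2)^{1/2}}{1-2^{-1/2}}\,m_4\,\eps^{1/4}\le12\,m_4\,\eps^{1/4}.
\]
Finally, $\ell\sqrt\eps\le1\le m_4$, so $2\sqrt{\ell\eps}\le2m_4\eps^{1/4}$. Add \eqref{eq:common} and let $T'\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clip}]
Let $P_M$ be the projection onto $\BB(0,M)$. Put $U=\|X_0\|+\|\xi\|$ and $\chi(M)=\E(U-M)_+^2$. Since $P_M$ is $1$-Lipschitz,
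\[
\|P_Mv_\theta-v_*\|\le\|v_\theta-v_*\|+(\|v_*\|-M)_+ .
\]
Conditional Jensen's inequality gives $\E_{p_t}(\|v_*\|-M)_+^2\le\chi(M)$. As $\int_0^\infty\alpha_t^2dt=1$, the noise-prediction loss $J^M$ of the clipped model satisfies
\begin{equation}\label{eq:clip}
J^M\le2J_{SM}(\theta;\sigma^2)+\chi(M).
\end{equation}
So the clipped model satisfies \eqref{eq:eps} with $\eps':=2\eps+\chi(M)$ in place of $\eps$.

(a) Gaussian concentration gives $\PP(\|\xi\|>\sqrt d+z)\le e^{-z^2/2}$ for $z\ge0$. Hence, when $\|X_0\|\le r$,
\begin{equation}\label{eq:chi}
\chi(r+\sqrt d+z)\le\int_0^\infty2y\,e^{-(z+y)^2/2}\,dy\le2e^{-z^2/2}.
\end{equation}
With $z=\sqrt{2\ell}$ we get $\eps'\le4\eps\le1/e$, and also $M\ge m$. Theorem~\ref{thm:ddpm}(a), applied with $4\eps$, bounds the error by $(36M+20\sqrt{K\ell})\sqrt\eps$. The claim follows from $36\sqrt2+20<72$.

(b) As $\eps\to0$, we have $M^2\eps\to0$ and $M^2\chi(M)\le\E[U^4\one_{U>M}]\to0$. Thus $\eps'\to0$ and $M^2\eps'\to0$. Apply Theorem~\ref{thm:ddpm}(b).
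\end{proof}

\section{Proof of Proposition~\ref{prop:P}}\label{app:C}

Fix $t>0$ and put $h=\sigma_t/\alpha_t$. Observing $X_t$ is the same as observing $X_0+h\xi$. Since $\alpha_t^2+\sigma_t^2=1$, for all $C,C'\ge0$ we have
\begin{equation}\label{eq:min}
\min\{Ch^2,C'\}\le\alpha_t^2\,Ch^2+\sigma_t^2\,C'=(C+C')\sigma_t^2 .
\end{equation}

(a) On the affine hull of the support, each posterior is $h^{-2}$-strongly log-concave, so its Poincar\'e constant is at most $h^2$. Also, every log-concave law has $C_P<\infty$. Both facts are classical \cite{bgl}. Averaging over $X_t$ and using $V_\varphi\le\Var_{p_0}(\varphi)$, we get $V_\varphi(t)\le\min\{h^2,C_P\}\,\E_{p_0}\|\nabla\varphi\|^2$. Now apply \eqref{eq:min}.

(b) We have $V_\varphi(t)=\inf_\psi\E(\varphi(X_0)-\psi(X_t))^2$. So its value for $p_0$ is at most $c'$ times its value for $\mu$. It remains to note that $\E_\mu\|\nabla\varphi\|^2\le c^{-1}\E_{p_0}\|\nabla\varphi\|^2$.

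(c) Below, $C$ denotes constants that depend only on $A$. Let $\phi$ be the density of $\mathcal N(0,h^2\Id)$. Writing a conditional variance with two independent posterior samples,
\[
V_\varphi(t)=\frac12\iint(\varphi(x)-\varphi(x'))^2\,k(x,x')\,dp_0(x)\,dp_0(x'),\qquad
k(x,x')=\int\frac{\phi(y-x)\phi(y-x')}{(p_0*\phi)(y)}\,dy .
\]

\emph{Step 1: a bound on the kernel.} For $x\in\mathcal M$, let $n(x)=p_0(\BB(x,h))$, and let $z$ have the law $p_0$ conditioned on $\BB(x,h)$. Then $(p_0*\phi)(y)\ge n(x)\,\E\,\phi(y-z)$. By Jensen's inequality,
\[
(p_0*\phi)(y)^{-1/2}\le n(x)^{-1/2}\,\E\big[\phi(y-z)^{-1/2}\big].
\]
The same holds for $x'$, with an independent $z'$. Put $o=z-x$ and $o'=z'-x'$. Completing the square,
\[
\int\frac{\phi(y-x)\phi(y-x')}{\sqrt{\phi(y-z)\phi(y-z')}}\,dy
=\exp\Big(-\frac{\|x-x'-(o-o')\|^2}{8h^2}+\frac{\|o\|^2+\|o'\|^2}{2h^2}\Big).
\]
Here $\|o\|,\|o'\|\le h$, so $\|x-x'-(o-o')\|^2\ge\frac12\|x-x'\|^2-4h^2$. Therefore
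\begin{equation}\label{eq:ker}
k(x,x')\le\frac{e^{3/2}\,e^{-\|x-x'\|^2/(16h^2)}}{\sqrt{n(x)n(x')}}\le\frac{e^{3/2}}2\Big(\frac1{n(x)}+\frac1{n(x')}\Big)e^{-\|x-x'\|^2/(16h^2)} .
\end{equation}

\emph{Step 2: a covering argument.} This step is standard in proofs of pseudo-Poincar\'e inequalities \cite{sc}. For $r>0$, let
\[
\mathcal D(r):=\iint_{\|x-x'\|\le r}\frac{(\varphi(x)-\varphi(x'))^2}{p_0(\BB(x,r))}\,dp_0(x)\,dp_0(x') .
\]
Choose a maximal $r$-separated set $\{z_i\}\subset\mathcal M$, and put $\BB_i=\BB(z_i,2r)$. Every $x\in\mathcal M$ lies in some $\BB(z_i,r)$. For that $i$ we have $\BB(x,r)\subset\BB_i\subset\BB(x,4r)$, so $p_0(\BB(x,r))\ge A^{-2}p_0(\BB_i)$. By \eqref{eq:PI},
\[
\mathcal D(r)\le2A^2\sum_i\inf_{c}\int_{\BB_i}(\varphi-c)^2dp_0\le8A^3r^2\sum_i\int_{\BB(z_i,2Ar)}\|\nabla\varphi\|^2dp_0 .
\]
The balls $\BB(z_i,r/3)$ are disjoint. By doubling, each point of $\mathcal M$ therefore lies in at most $C$ of the balls $\BB(z_i,2Ar)$. Hence $\mathcal D(r)\le Cr^2\,\E_{p_0}\|\nabla\varphi\|^2$.

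\emph{Step 3: summation.} Split the double integral for $V_\varphi(t)$ into the region $\|x-x'\|\le h$ and the shells $2^{j-1}h<\|x-x'\|\le2^jh$, $j\ge1$. By \eqref{eq:ker}, symmetry, and $n(x)\ge A^{-j}p_0(\BB(x,2^jh))$,
\[
V_\varphi(t)\le C\sum_{j\ge0}A^je^{-4^j/64}\,\mathcal D(2^jh)\le Ch^2\,\E_{p_0}\|\nabla\varphi\|^2 .
\]
Taking $r=\mathrm{diam}(\mathcal M)$ in \eqref{eq:PI} shows that $C_P\le A\,\mathrm{diam}(\mathcal M)^2$. Inequality \eqref{eq:min} completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:low} and Proposition~\ref{prop:lin}}\label{app:D}

Two of the examples use the exact score of a wrong data distribution $\nu_0$. Let $\nu_t$ be its forward evolution. In both examples, $p_t$ and $\nu_t$ are finite Gaussian mixtures for $t>0$. They satisfy the de Bruijn identity $\frac d{dt}\KL(p_t\|\nu_t)=-\frac12\E_{p_t}\|\nabla\log(p_t/\nu_t)\|^2$; see \cite{lyu,songml}. Integrating it and using the data processing inequality, we find that $s_\theta=\nabla\log\nu_t$ satisfies
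\begin{equation}\label{eq:db}
J_{SM}(\theta;\sigma^2)\le J_{SM}(\theta;1)\le\KL(p_0\|\nu_0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
The upper bound is Theorem~\ref{thm:ddpm}(a) with $K=1$ and $m=0$. For the lower bound, let $\ell=\log(1/\eps)$. Note that $v_*=0$ and $\sigma_T^2\ge3/4$.

\emph{Case 1: $M\le8\sqrt\ell$.} We spread a small translation over many noise levels. Put $c=\frac12\sqrt{\eps/\ell}$ and
\[
v_\theta(x,t)=-\frac c{\sigma_t}\,\mathbf e_1\,\one\{\eps/4\le\sigma_t^2\le1/4\}.
\]
Then $\|v_\theta\|\le\ell^{-1/2}\le M$. By \eqref{eq:ints}, $J_{SM}(\theta;\sigma^2)=c^2\ell/2\le\eps$. The sampler is linear, and its output has mean $-\int_0^T\alpha_t^2\sigma_t^{-1}v_\theta\,dt=c\ell\,\mathbf e_1$. Hence
\[
W_2(p_0,q_0)\ge c\ell=\tfrac12\sqrt{\ell\eps}\ge\tfrac1{18}(M+\sqrt\ell)\sqrt\eps .
\]

\emph{Case 2: $M>8\sqrt\ell$.} We move a small mass far away. Let $\kappa=\eps/2$ and
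\[
\nu_t=(1-\kappa)\gamma+\kappa\,\mathcal N(\alpha_tM\mathbf e_1,\Id).
\]
The model $s_\theta=\nabla\log\nu_t$ has $v_\theta=-\sigma_tM\pi_t(x)\mathbf e_1$, where $\pi_t(x)\in[0,1]$ is the posterior probability of the second component. So $\|v_\theta\|\le M$. By \eqref{eq:db}, the loss is at most $-\log(1-\kappa)\le\eps$.

Started from $\nu_T$, this sampler outputs $\nu_0$. Therefore
\[
\TV(q_0,\nu_0)\le\TV(\gamma,\nu_T)\le\kappa\,\alpha_TM/2\le\kappa/4,
\]
and $q_0(x_1\ge M)\ge\kappa/2-\kappa/4=\eps/8$. The function $\psi(x)=(x_1-M/2)_+$ is $1$-Lipschitz, and $\E_\gamma\psi^2\le\frac12e^{-M^2/8}\le\eps/2$. Since $M\ge8$,
\[
W_2(p_0,q_0)\ge\|\psi\|_{L^2(q_0)}-\|\psi\|_{L^2(\gamma)}\ge\frac{M\sqrt\eps}{4\sqrt2}-\frac{\sqrt\eps}{\sqrt2}\ge\frac{M\sqrt\eps}{8\sqrt2}\ge\tfrac1{18}(M+\sqrt\ell)\sqrt\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(b)]
Put $h=\sqrt\eps/3$. Let $\nu_0$ give mass $\frac12\pm h$ to the points $\pm1$. Then $W_2(p_0,\nu_0)=2\sqrt h$. For small $h$, we also have $\KL(p_0\|\nu_0)=-\frac12\log(1-4h^2)\le4h^2$.

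Take the exact score of $\nu_t$ and clip it at level
\[
M=2+\sqrt{8\log(1/h)}=2+2\sqrt{\log(9/\eps)}.
\]
For both data distributions $p_0$ and $\nu_0$, we have $m\le1$, and \eqref{eq:chi} gives $\chi(M)\le2h^4$. Also $e^{-T}\le h^4$.

Relative to $p_0$, by \eqref{eq:clip} and \eqref{eq:db}, the left side of \eqref{eq:eps} is at most $8h^2+3h^4\le\eps$. Relative to $\nu_0$, it is at most $3h^4$. So Theorem~\ref{thm:ddpm}(b), applied to the data $\nu_0$, gives $W_2(\nu_0,q_0)=O(h)$. For small $h$ we conclude that
\[
W_2(p_0,q_0)\ge2\sqrt h-O(h)\ge\sqrt{3h}=\eps^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
The argument is a linearization in the spirit of \cite{ov}. Choose $\varphi$ with $\E_{p_0}\|\nabla\varphi\|^2\le1$ and $\int_0^T(b_0V'_\varphi)^{1/2}dt>\Sigma$. The function $\Phi(x,t)=\E[\varphi(X_0)\mid X_t=x]$ is smooth for $t>0$, and $\Phi(\bar X_u,T-u)$ is a bounded martingale. By It\^o's formula, its differential is $\nabla\Phi\cdot d\bar w$. Hence $V_\varphi$ is locally absolutely continuous on $(0,T]$, with $V'_\varphi(t)=\E_{p_t}\|\nabla\Phi\|^2$.

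Let $\psi_\infty=(b_0/V'_\varphi)^{1/2}\,\nabla\Phi$ at times where $0<V'_\varphi<\infty$, and $\psi_\infty=0$ at other times. Put $\psi=\psi_\infty\one\{\|\psi_\infty\|\le n\}$. Then $\E_{p_t}\|\psi\|^2\le b_0(t)$. By monotone convergence, $\int_0^T\E_{p_t}[\psi\cdot\nabla\Phi]\,dt>\Sigma$ for large $n$. Fix such an $n$.

Let $Z^\eta$ be the stochastic exponential of $\eta\int\psi(\bar X_u,T-u)\cdot d\bar w_u$. As $\psi$ is bounded, Girsanov's theorem shows that $\bar X$ solves \eqref{eq:samp} under $Z_T^\eta\PP$. The drift is locally bounded on $[0,T)$, so the solution is unique in law, and $q_0$ is the law of $X_0$ under $Z_T^\eta\PP$. As $\eta\downarrow0$, we have $(Z^\eta_T-1)/\eta\to\int_0^T\psi\cdot d\bar w$ in $L^2(\PP)$. Thus
\[
\frac1\eta\int\varphi\,d(q_0-p_0)\longrightarrow\int_0^T\E_{p_t}[\psi\cdot\nabla\Phi]\,dt>\Sigma .
\]
On the other hand, Taylor's formula under an optimal coupling gives
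\[
\int\varphi\,d(q_0-p_0)\le W_2(p_0,q_0)+\tfrac12\|\nabla^2\varphi\|_\infty W_2(p_0,q_0)^2 .
\]
The first claim follows.

For the second claim, take any $\varphi$ with $\E_{p_0}\|\nabla\varphi\|^2\le1$, and let $b_0=V'_\varphi$. Since $V_\varphi(t)\le\E(\varphi(X_0)-\varphi(X_t))^2\to0$ as $t\downarrow0$, we have $\int_0^Tb_0=V_\varphi(T)$. So $S_0(b_0)\ge V_\varphi(T)$, while the models above have $J_{SM}(\theta;1)\le\eta^2V_\varphi(T)/2$. The assumed inequality then forces $V_\varphi(T)\le C/2$. As $T\to\infty$, the law of $(X_0,X_T)$ converges to $p_0\otimes\gamma$ in total variation, so $V_\varphi(T)\to\Var_{p_0}(\varphi)$. Hence $C_P\le C/2$.
\end{proof}

\end{document}
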